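\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Val}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Cost}{\mathcal C}

\title{Nondegenerate Power-Law Noise Restores Uniqueness in Penalized Distributed Control of the Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study velocity tracking and enstrophy minimization for the Navier-Stokes equations in two and three dimensions, with unconstrained $L^2$ controls acting on the whole domain.
The noise is additive, of trace class and arbitrarily small, and its Cameron-Martin space is $D(A^{s/2})$, where $A$ is the Stokes operator.
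We allow every $s>7/4$ on the torus and $7/4<s<5/2$ under no-slip conditions.
The cost contains a penalty on large velocity fields that excludes blow-up; on the two-dimensional torus with $s>2$ it may be omitted.
For every initial state in $D(A^{s/2-1/4})$, every sufficiently regular target and every time horizon, this nonconvex problem has exactly one optimal control.
It is given by a locally Lipschitz feedback and satisfies a stochastic maximum principle on the whole time interval.
Without noise, the problem on the torus has several solutions for some smooth targets, provided that the penalty vanishes on a large ball.
\end{abstract}

\section{Introduction}

This paper asks whether the optimal control of a randomly forced viscous flow is uniquely determined.
The usual objectives are to track a prescribed velocity field or to reduce the enstrophy, and the usual price of a distributed control is its squared $L^2$ norm.
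Because of the convection term, these problems are not convex.
In the absence of noise, tracking problems for nonlinear equations may have several global minimizers, see \cite{CH,Pighin}.

Benner and Trautwein \cite{BT1,BT2} set the goal of controlling the stochastic Navier-Stokes equations uniquely, three-dimensional domains included, and of designing the control from a backward SPDE.
Since solutions are only local in time, they stop the cost when the velocity leaves a ball of $D(A^\alpha)$.
Their noise is linear multiplicative and is allowed to vanish, and their sufficient condition rests on a second derivative that is a sum of squares.
In general, however, the second variation of the state contributes a further term of indefinite sign.
We pursue the same goal without using their results, and we obtain uniqueness from an additive noise.
In three dimensions even a smooth force can produce a singularity, see \cite{LR} and the references therein.
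As is customary in deterministic flow control \cite{AT,CC}, we let the cost enforce regularity.
Thus the stopping time is replaced by a penalty on the norm of $D(A^\alpha)$, which may vanish on an arbitrarily large ball.

In finite dimensions, a nondegenerate noise makes the solution of the Hamilton-Jacobi-Bellman equation smooth, and uniqueness of the optimal control follows.
In infinite dimensions, this has been carried out under one of two assumptions, see \cite{FGS}.
Either the controls act in the Cameron-Martin space of the noise \cite{FT}, or the derivative of the transition semigroup in the control directions has an integrable singularity at time zero, see \cite{BdF,GM} for recent results and \cite{Del19} for mean field games.
Both assumptions fail in our situation.
For the covariance $A^{-s}$ and $L^2$ controls, the Ornstein-Uhlenbeck semigroup has the singularity $t^{-(1+s)/2}$.
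It is integrable only for $s<1$, whereas a trace class noise in dimension $n$ requires $s>n/2$.
Accordingly, the smooth solutions constructed for two-dimensional flows in \cite{DPD,MSS} concern bounded controls that enter through a smoothing operator.
The three-dimensional result \cite{Manca} solves the control problem within certain classes of weak solutions.
Viscosity solutions \cite{GSS} characterize the value function in two dimensions, but do not give uniqueness of the optimal control.
The $C^{1,1}$ estimates of \cite{dFSW} allow degenerate noise, but rely on convexity, on a sufficiently convex control cost or on an order structure.

We prove that the optimal control exists, is unique and is a locally Lipschitz feedback, and that it satisfies the maximum principle up to the final time (Theorem \ref{main}).
There is no smallness condition on the data or on the time horizon, and no lower bound on the intensity of the noise.
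The enstrophy, which had to be excluded in \cite{BT2} for multiplicative noise, is covered.
The restrictions are the following.
The control is unconstrained and acts on the whole domain.
The Cameron-Martin space of the noise is $D(A^{s/2})$ with $s>7/4$, and $s<5/2$ under no-slip conditions.
The initial state and the target have a Sobolev regularity that matches the noise.
Finally, the penalty is required, except on the two-dimensional torus with $s>2$.
To our knowledge, uniqueness is new even in this last case, which is the classical quadratic problem.
Theorem \ref{nonunique} shows that on the torus the conclusion fails without noise if the penalty vanishes on a large ball.

The central observation is that the competing controls need not lie in the Cameron-Martin space, because the optimal one does, up to an explicit linear feedback.
Indeed, the state is less regular than this space by slightly more than half a derivative, and the adjoint equation gains almost three quarters of a derivative.
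An integration by parts of Bismut-Elworthy-Li type \cite{Bismut,EL} then bounds the second derivative of the value function.
We localize it as in \cite{Thalmaier}; its use for quasilinear systems in finite dimensions appears in \cite{Del03}.
As in \cite{DPD,Manca}, all estimates are derived for Galerkin systems, with constants independent of the dimension.

Section 2 collects the analytic and stochastic background.
The control problem and the main theorem are stated in Section 3, and the Galerkin problems are solved in Section 4.
Section 5 contains the two key estimates, both drawn from the adjoint equation.
We pass to the limit in Section 6 and treat the problem without noise in Section 7.

\section{Preliminaries}

\subsection{Functional Background}

Let $n\in\{2,3\}$ and $T>0$.
Either $\mathcal D\subset\mathbb R^n$ is a bounded domain with $C^\infty$ boundary and no-slip conditions, or $\mathcal D=\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ and all vector fields have mean zero.
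We write $H$ for the usual space of solenoidal $L^2$ vector fields, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $\Pi$ for the orthogonal projection onto $H$.
The Stokes operator $A=-\Pi\Delta$ has an orthonormal basis of eigenfunctions $e_j$ with nondecreasing eigenvalues $\lambda_j\ge cj^{2/3}$.
For $r\in\mathbb R$, let $V_r$ be the space with norm $|x|_r=|A^{r/2}x|$, so that $V_r=D(A^{r/2})\subset H^r(\mathcal D)^n$ for $r\ge0$.
The spectral theorem gives
\begin{equation}\label{smoothing}
 |e^{-tA}x|_{r+\beta}\le t^{-\beta/2}|x|_r,\qquad 0\le\beta\le2,\quad t>0.
\end{equation}

Two exponents are fixed throughout: $s$ describes the noise and $\rho$ the state space. We assume
\begin{equation}\label{exponents}
 \rho>\tfrac54,\qquad \rho+\tfrac12<s<\rho+\tfrac34,\qquad\text{and }\rho<\tfrac74\text{ in the no-slip case.}
\end{equation}
Such a $\rho$ exists for every $s>7/4$ on the torus and for every $s\in(7/4,5/2)$ in the no-slip case.
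We set $\mu=\rho-5/4$ and choose $\delta>0$ with $4\delta<s-\rho-1/2$ and $2\delta<\rho+3/4-s$.
Then $\delta<1/16$ and
\begin{equation}\label{gain}
 |e^{-tA}x|_s\le Ct^{\delta-1}|x|_\mu,\qquad 0<t\le T.
\end{equation}

Let $B(y,z)=\Pi(y\cdot\nabla)z$, $B(y)=B(y,y)$ and $B'(y)z=B(y,z)+B(z,y)$.
We also put
\[
 B^*(y,p)=-\Pi\Big[(y\cdot\nabla)p+\sum_{i=1}^n y_i\nabla p_i\Big].
\]
For $y,z,p\in V_1$, integration by parts gives $\langle B(y,z),z\rangle=0$ and $\langle B^*(y,p),z\rangle=\langle p,B'(y)z\rangle$.

\begin{lemma}\label{bilinear}
 The following estimates hold.
 \begin{itemize}
  \item[(i)] $|B(y,z)|_{r-3/2}+|B^*(y,z)|_{r-3/2}\le C|y|_r|z|_r$ for $1\le r\le\rho$.
  \item[(ii)] $|B(y,z)|_{r-5/4}+|B^*(y,z)|_{r-5/4}\le C|y|_r|z|_r$ for $5/4\le r\le\rho$.
  \item[(iii)] $|B^*(y,p)|_{-2}\le C|y|_1|p|$.
  \item[(iv)] $|\langle B(z,y),z\rangle|\le|z|_1^2+C|y|_r^{4/(2r-1)}|z|^2$ for $1/2<r\le1$.
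 \end{itemize}
\end{lemma}

\begin{proof}
 We use the Sobolev embeddings of dimension three, which also hold for $n=2$.
 Both $B(y,z)$ and $B^*(y,z)$ are projections of sums of products $y_i\partial_jz_l$.
 Let $c$ be the index on the left-hand side of (i) or (ii).
 For $c\le0$, test against an element of $V_{-c}$ and apply H\"older's inequality, with $y\in L^6$ in (i) and $y\in L^{12}$ in (ii).
 For $c>0$ we have $c<r-1$ and $c<2r-5/2$, so multiplication is bounded from $H^r\times H^{r-1}$ to $H^c$, see \cite{BH}.
 Moreover, $\Pi$ maps $H^c$ boundedly into $V_c$.
 This is clear on the torus, and in the no-slip case it holds because $c<1/2$, see \cite{FM}.

 For (iii), note that $|B'(y)z|\le C\|y\|_{L^6}\|\nabla z\|_{L^3}+C\|z\|_{L^\infty}|y|_1\le C|y|_1|z|_2$.
 Finally,
 \[
  |\langle B(z,y),z\rangle|=|\langle B(z),y\rangle|\le C|y|_r|z|_{3/2-r}|z|_1\le C|y|_r|z|^{r-1/2}|z|_1^{5/2-r},
 \]
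 and Young's inequality gives (iv).
\end{proof}

\subsection{The Noise and the Stochastic Convolution}

Let $W$ be a cylindrical Wiener process on $H$ with respect to a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ that satisfies the usual conditions.
The filtration may be larger than the one generated by $W$.
We assume that
\begin{equation}\label{noise}
 \sigma\colon H\to V_s\quad\text{is linear, bounded and bijective.}
\end{equation}
The basic example is $\sigma=\varepsilon A^{-s/2}$ with any $\varepsilon>0$, but $\sigma$ need not commute with $A$.
The operator $\sigma$ is Hilbert-Schmidt from $H$ to $V_r$ for $r<s-3/2$.
In particular, $\sigma W$ is a Q-Wiener process in $H$ with trace class covariance $Q=\sigma\sigma^*$.
For an initial time $t_0$, we write $Z(t)=\int_{t_0}^te^{-(t-t')A}\sigma\,dW(t')$.

\begin{lemma}\label{convolution}
 The process $Z$ has continuous paths in $V_\rho$, and for $m\ge1$ and $\varepsilon>0$
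 \[
  \E\sup_{t_0\le t\le(t_0+\varepsilon)\wedge T}|Z(t)|_\rho^m\le C_m\varepsilon^{m\delta}.
 \]
\end{lemma}

\begin{proof}
 Since $\rho-1+4\delta<s-3/2$, the Hilbert-Schmidt norm of $e^{-tA}\sigma\colon H\to V_\rho$ is at most $Ct^{2\delta-1/2}$.
 Hence the Gaussian process $Y(t)=\int_{t_0}^t(t-t')^{-\delta}e^{-(t-t')A}\sigma\,dW(t')$ has bounded moments in $V_\rho$.
 By the factorization formula \cite[Section 5.3]{DPZ}, $Z(t)$ is a constant multiple of $\int_{t_0}^t(t-t')^{\delta-1}e^{-(t-t')A}Y(t')\,dt'$.
 H\"older's inequality gives the claim for $m>1/\delta$, and hence for all $m$.
\end{proof}

\section{The Control Problem}

Let $t_0\in[0,T]$ and $x\in V_\rho$.
We denote by $\U$ the Hilbert space of progressively measurable $H$-valued processes with $\|u\|_\U^2=\E\int_{t_0}^T|u|^2dt<\infty$.
The controlled Navier-Stokes equations read
\begin{equation}\label{nse}
 dy=[-Ay-B(y)+u]\,dt+\sigma\,dW,\qquad y(t_0)=x.
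\end{equation}

\begin{definition}
 A control $u\in\U$ is admissible if there is an adapted process $y$, called its state, such that almost surely $v=y-Z$ belongs to $C([t_0,T];V_1)\cap L^2(t_0,T;V_2)$ and solves $v'+Av+B(y)=u$ with $v(t_0)=x$.
\end{definition}

If $y_1,y_2$ are states of $u_1,u_2$, then Lemma \ref{bilinear} (iv) gives
\begin{equation}\label{difference}
 \frac{d}{dt}|y_1-y_2|^2\le C|y_2|_1^4|y_1-y_2|^2+2|u_1-u_2|\,|y_1-y_2|.
\end{equation}
Thus the state is determined by the control.
For $n=2$ every control is admissible, see for instance \cite{KS}.
The mild form of \eqref{nse}, together with \eqref{smoothing} and Lemma \ref{bilinear} (i), shows that for $1\le r\le r'\le\min\{r+1/4,\rho\}$
\begin{equation}\label{bootstrap}
 |y(t)|_{r'}\le|x|_{r'}+|Z(t)|_{r'}+C\int_{t_0}^t(t-t')^{-7/8}\big(|y(t')|_r^2+|u(t')|_r\big)\,dt'.
\end{equation}

Let $\kappa>0$, $\gamma\in[0,1/2]$, $\alpha\in(1/4,5/16]$ and $y_d\in C^1([0,T];V_{\rho+3/4})$.
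Let $\psi\colon[0,\infty)\to[0,\infty)$ be smooth and nondecreasing, with $\psi'$ of at most polynomial growth.
The running cost and the cost functional are
\begin{gather*}
 \ell(t,x)=\frac\kappa2|A^\gamma(x-y_d(t))|^2+\psi\big(|A^\alpha x|^2\big),\\
 J(t_0,x;u)=\E\,\Cost,\qquad \Cost=\int_{t_0}^T\Big[\ell(t,y(t))+\frac12|u(t)|^2\Big]dt.
\end{gather*}
We set $J=+\infty$ if $u$ is not admissible, and $\Val(t_0,x)=\inf_{u\in\U}J(t_0,x;u)$.
The choice $\gamma=0$ is velocity tracking, while $\gamma=1/2$, $y_d=0$ is enstrophy minimization.
The gradient of the penalty is $g(x)=2\psi'(|A^\alpha x|^2)A^{2\alpha}x$.
We always assume one of the following two conditions.
\begin{itemize}
 \item[(A)] There are $c,C>0$ such that $\psi(a)\ge ca^{k/2}-C$ for all $a\ge0$, where $k=6/(4\alpha-1)$.
 \item[(B)] $\mathcal D=\mathbb T^2$, $s>2$ and $\psi=0$.
\end{itemize}

\begin{theorem}\label{main}
 Assume \eqref{exponents}, \eqref{noise} and either (A) or (B), with $\ell$ as above. Then the following statements hold for all $t_0\in[0,T)$ and $x\in V_\rho$.
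 \begin{itemize}
  \item[(i)] The value $\Val(t_0,x)$ is finite, and there is exactly one optimal control $\overline u\in\U$.
  It is adapted to the augmented filtration generated by $W$.
  Its state $\overline y$ has continuous paths in $V_\rho$, and $\E\sup_t|\overline y(t)|_\rho^m<\infty$ for all $m$.
  \item[(ii)] There is a Borel map $\theta\colon[0,T]\times V_\rho\to V_\rho$, independent of $(t_0,x)$ and of the stochastic basis, with the following property.
  For every $R>0$ there is $L_R$ such that, for $t\in[0,T]$ and $|x_1|_\rho,|x_2|_\rho\le R$,
  \begin{gather}
   |\Val(t,x_2)-\Val(t,x_1)-\langle\theta(t,x_1),x_2-x_1\rangle|\le L_R|x_2-x_1|^2,\label{taylor}\\
   |\theta(t,x_2)-\theta(t,x_1)|\le L_R|x_2-x_1|.\label{lipschitz}
  \end{gather}
  \item[(iii)] An admissible control $u$ is optimal if and only if its state $y$ has almost surely bounded paths in $V_\rho$ and $u(t)=-\theta(t,y(t))$ for almost all $(t,\omega)$.
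  \item[(iv)] The adjoint equation
  \begin{equation}\label{adjoint}
   dp=\big[Ap+B^*(\overline y,p)-\kappa A^{2\gamma}(\overline y-y_d)-g(\overline y)\big]dt+q\,dW,\qquad p(T)=0,
  \end{equation}
  understood in $V_{-1}$, has a progressively measurable solution $(p,q)$ with $\overline u=-p$.
  The process $p$ is continuous in $H$, the values of $q$ are Hilbert-Schmidt operators on $H$, and
  \[
   \E\sup_t|p(t)|^2+\E\int_{t_0}^T\big(|p|_1^2+\|q\|_{HS}^2\big)\,dt<\infty.
  \]
  Under (A), this is the only solution of \eqref{adjoint} with this regularity.
 \end{itemize}
\end{theorem}

The proof is completed in Section \ref{sec:design}.
Conditions (A) and (B) enter through the next estimate.

\begin{lemma}\label{coercive}
 Let $u$ be admissible. Under (A), we have almost surely
 \[
  \sup_t|y(t)|_1^2+\int_{t_0}^T\big(|v|_2^2+|y|_{5/4}^4\big)\,dt\le C\Big(1+|x|_1^2+\Cost+\sup_t|Z(t)|_\rho^k\Big).
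 \]
 Under (B), we have for every $m\ge1$
 \[
  \E\Big(\sup_t|y(t)|_1^2+\int_{t_0}^T|y|_2^2\,dt\Big)^m\le C_m\Big(1+|x|_1^{2m}+\E\Big(\int_{t_0}^T|u|^2dt\Big)^m\Big).
 \]
\end{lemma}

\begin{proof}
 Assume (A). Testing the equation for $v$ with $Av$ and using Lemma \ref{bilinear} (ii), we obtain
 \[
  \frac d{dt}|v|_1^2+|v|_2^2\le2|u|^2+C|v|_{5/4}^4+C|Z|_\rho^4.
 \]
 Put $\vartheta=(5/4-2\alpha)/(2-2\alpha)$. Then $\vartheta<1/2$ and $4(1-\vartheta)/(1-2\vartheta)=k$.
 For every $\varepsilon>0$, interpolation and Young's inequality give
 \[
  |v|_{5/4}^4\le|v|_{2\alpha}^{4(1-\vartheta)}|v|_2^{4\vartheta}\le\varepsilon|v|_2^2+C_\varepsilon|v|_{2\alpha}^k
  \le\varepsilon|v|_2^2+C_\varepsilon\big(1+\psi(|A^\alpha y|^2)+|Z|_\rho^k\big).
 \]
 Choosing $\varepsilon$ small and integrating proves the first claim.

 Under (B), we have $\lambda_j\ge cj$, so $\sigma$ is Hilbert-Schmidt from $H$ to $V_1$. Moreover, $\langle B(y),Ay\rangle=0$ on $\mathbb T^2$.
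 It\^o's formula yields
 \[
  d|y|_1^2+|y|_2^2\,dt\le(|u|^2+C)\,dt+2\langle A^{1/2}y,A^{1/2}\sigma\,dW\rangle.
 \]
 The quadratic variation of the last term is at most $C\int|y|_1^2dt$.
 The second claim follows by localization and the Burkholder-Davis-Gundy inequality.
\end{proof}

\begin{remark}
 The first estimate holds on every interval on which a strong solution exists.
 Under (A), the norm $|y|_1$ can therefore blow up only if the accumulated cost does.
 This explains the convention $J=+\infty$ for inadmissible controls.
\end{remark}

\section{Approximation by Galerkin Systems}

Let $H_N=\operatorname{span}\{e_1,\dots,e_N\}$, with orthogonal projection $\Pi_N$.
For $x\in H_N$ and $H_N$-valued $u\in\U$, we consider
\begin{equation}\label{galerkin}
 dy=[-Ay-\Pi_NB(y)+u]\,dt+\Pi_N\sigma\,dW,\qquad y(t_0)=x.
\end{equation}
Since $\langle B(y),y\rangle=0$, the solution exists on $[t_0,T]$.
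Let $\ell_N$ be the running cost with $y_d$ replaced by $\Pi_Ny_d$, and define $\Cost$, $J_N$ and $\Val_N$ accordingly.
The estimates \eqref{difference}, \eqref{bootstrap} and Lemma \ref{coercive} hold for \eqref{galerkin} with the same proofs.
Since $\sigma$ has dense range, $Q_N=\Pi_NQ\Pi_N$ is positive definite on $H_N$.

From now on, $C$ denotes a constant and $P$ a polynomial with nonnegative coefficients.
They may change from line to line and depend on the data and on the exponents in use.
Unless stated otherwise, they do not depend on $N$, $t_0$ or $x$.

\begin{lemma}\label{finite}
 The function $\Val_N$ and all its derivatives with respect to $x$ belong to $C^{1,2}([0,T]\times H_N)$, and $\Val_N$ does not depend on the stochastic basis.
 With $\theta_N=D\Val_N$, we have
 \begin{equation}\label{hjb}
  \partial_t\Val_N+\tfrac12\operatorname{Tr}(Q_ND^2\Val_N)-\langle Ax+B(x),\theta_N\rangle-\tfrac12|\theta_N|^2+\ell_N=0,\qquad\Val_N(T,\cdot)=0.
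 \end{equation}
 The feedback $u=-\theta_N(t,y)$ produces a solution on $[t_0,T]$ and is optimal. Every control satisfies
 \begin{equation}\label{gap}
  J_N(t_0,x;u)\ge\Val_N(t_0,x)+\tfrac12\|u+\theta_N(\cdot,y)\|_\U^2.
 \end{equation}
\end{lemma}

\begin{proof}
 Let $\mathcal O_R$ be the open ball of radius $R$ in $H_N$, and choose $\chi_R\in C_c^\infty(\mathcal O_R;[0,1])$ equal to one on $\mathcal O_{R/2}$.
 Consider \eqref{hjb} on $[0,T]\times\mathcal O_R$, with source $\chi_R\ell_N$ and zero terminal and boundary values.
 The equation is uniformly parabolic with quadratic growth in the gradient, and the data are compatible.
 Hence it has a classical solution $U_R$, see \cite[Chapter V, Theorem 6.1]{LSU}, and $U_R\ge0$ by the maximum principle.
 For any control, let $\tau_R$ be the minimum of $T$ and the exit time of $y$ from $\mathcal O_R$. It\^o's formula gives
 \begin{equation}\label{ball}
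  \E\int_{t_0}^{\tau_R}\Big[\chi_R\ell_N+\frac12|u|^2\Big]dt=U_R(t_0,x)+\frac12\E\int_{t_0}^{\tau_R}|u+DU_R(t,y)|^2dt.
 \end{equation}
 Thus $U_R\le J_N(\cdot,\cdot\,;0)$, which is locally bounded by the energy estimate for \eqref{galerkin}.
 The interior gradient and Schauder estimates \cite[Chapters IV and V]{LSU} hold up to $t=T$, because the terminal value is zero.
 Consequently, a subsequence of $U_R$ converges locally in $C^{1,2}$ to a solution $U\ge0$ of \eqref{hjb}.
 Differentiating in $x$ and applying the Schauder estimates again gives the stated regularity.
 By Fatou's lemma, \eqref{ball} implies \eqref{gap} with $U$ in place of $\Val_N$.

 Now use the locally Lipschitz feedback $u=-DU(t,y)$ up to a possible explosion time.
 It\^o's formula and $U\ge0$ give $\E\int_{t_0}^{\tau_R}[\ell_N+\frac12|u|^2]\,dt\le U(t_0,x)$ for every $R$.
 So the control, extended by zero, belongs to $\U$.
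 Hence there is no explosion and $J_N(t_0,x;u)\le U(t_0,x)$. This proves $U=\Val_N$.
\end{proof}

\begin{lemma}\label{moments}
 Let $(y,u)$ be the optimal pair of Lemma \ref{finite} and $c_0=\frac14\|\sigma\|_{\mathcal L(H)}^{-2}$. For every $m\ge1$,
 \[
  \Val_N(t_0,x)\le P(|x|_1),\qquad \E\,e^{c_0\Cost}\le e^{2c_0\Val_N(t_0,x)},\qquad \E\,\Cost^m+\E\sup_t|y(t)|_1^m\le P(|x|_1).
 \]
 Moreover, $|\theta_N(t,x)|$ is bounded by a polynomial in $|x|$, which may depend on $N$.
\end{lemma}

\begin{proof}
 The process $\tilde y(t)=e^{-(t-t_0)A}x+\Pi_NZ(t)$ is the state of the control $\Pi_NB(\tilde y)$, and
 $|B(\tilde y)|^2\le C(t-t_0)^{-1/2}|x|_1^4+C|Z|_\rho^4$.
 This gives the first bound.

 By It\^o's formula and \eqref{hjb},
 \[
  \Cost=\Val_N(t_0,x)+M(T),\qquad M(t)=-\int_{t_0}^t\langle u,\sigma\,dW\rangle,\qquad\langle M\rangle(T)\le\frac{\Cost}{2c_0}.
 \]
 Therefore $c_0(\Cost-2\Val_N(t_0,x))=2c_0M(T)-c_0\Cost\le2c_0M(T)-2c_0^2\langle M\rangle(T)$.
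 The exponential of the right-hand side has expectation at most one, which is the second bound.
 In particular, the moments of $(\Cost-2\Val_N(t_0,x))^+$ are bounded by constants, and Lemma \ref{coercive} gives the third bound.

 For $h\in H_N$, the process $y+h$ is the state of the control $u+Ah+\Pi_N(B(y+h)-B(y))$.
 By the moment bounds, $\Val_N(t_0,x+h)\le\Val_N(t_0,x)+P_N(|x|)|h|$ for $|h|\le1$, with a polynomial $P_N$ depending on $N$.
 This proves the last claim.
\end{proof}

To compare different systems, let $(y,u)$ be an admissible pair for \eqref{nse} or a pair for a Galerkin system of dimension at least $N$.
Then $\Pi_Ny$ solves \eqref{galerkin} with the control
\[
 T_Nu=\Pi_N\big[u+B(\Pi_Ny)-B(y)\big].
\]
Since $\psi$ is nondecreasing, $\ell_N(t,\Pi_Ny)$ does not exceed the running cost of $y$.
By Lemma \ref{bilinear} (ii),
\begin{equation}\label{projection}
 \|T_Nu-u\|_\U^2\le2\|u-\Pi_Nu\|_\U^2+C\,\E\int_{t_0}^T|y|_{5/4}^2\,|y-\Pi_Ny|_{5/4}^2\,dt.
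\end{equation}

\begin{lemma}\label{consistency}
 Let $x\in V_\rho$ and $J(t_0,x;u)<\infty$, and let $y$ be the state of $u$.
 There are $N_j\to\infty$ and $H_{N_j}$-valued controls $\tilde u_j\to u$ in $\U$ such that
 \[
  \limsup_{j\to\infty}J_{N_j}(t_0,\Pi_{N_j}x;\tilde u_j)\le J(t_0,x;u).
 \]
 Almost surely, their states satisfy $\tilde y_j=\Pi_{N_j}y$ for all large $j$.
\end{lemma}

\begin{proof}
 Under (A), Lemma \ref{coercive} gives $\E\int|y|_{5/4}^4dt<\infty$.
 By \eqref{projection} and dominated convergence, we may take $N_j=j$ and $\tilde u_j=T_ju$.

 Under (B), let $\tau_j$ be the minimum of $T$ and the first time at which $\int_{t_0}^t|u|^2dt'=j$.
 Let $y^j$ be the state of $u^j=\mathbf 1_{[t_0,\tau_j]}u$.
 Then $u^j\to u$ in $\U$, and almost surely $\tau_j=T$ and $y^j=y$ for large $j$.
 The estimate of Lemma \ref{coercive}, applied conditionally on $\mathcal F_{\tau_j}$, gives
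 \[
  J(t_0,x;u^j)\le J(t_0,x;u)+C\,\E\big[\mathbf 1_{\{\tau_j<T\}}(1+|y(\tau_j)|_1^2)\big].
 \]
 The last term tends to zero because $\E\sup_t|y|_1^2<\infty$.
 Since $|y^j|_{5/4}^4\le|y^j|_1^3|y^j|_2$, Lemma \ref{coercive} with $m=2$ gives $\E\int|y^j|_{5/4}^4dt<\infty$.
 By \eqref{projection}, there is $N_j\ge j$ such that $\tilde u_j=T_{N_j}u^j$ satisfies $\|\tilde u_j-u^j\|_\U\le1/j$.
\end{proof}

\section{The Adjoint Equation}

In this section $N$ is fixed, and $(y,u)$ is the optimal pair for \eqref{galerkin} starting from $(t_0,x)$.
We write
\[
 b(t,x)=-Ax-\Pi_NB(x)-\theta_N(t,x),\qquad \mathcal G=\partial_t+\tfrac12\operatorname{Tr}(Q_ND^2)+\langle b,D\rangle
\]
for the drift and the generator of the closed loop.
Differentiation of \eqref{hjb} gives the adjoint equation in the form
\begin{equation}\label{adjointN}
 \mathcal G\theta_N=A\theta_N+\Pi_NB^*(x,\theta_N)-\kappa A^{2\gamma}(x-\Pi_Ny_d)-g(x),\qquad\theta_N(T,\cdot)=0.
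\end{equation}
The term $A^{2\gamma}x$ loses up to two derivatives. To remove it, we introduce
\[
 \Lambda(t)=\frac\kappa2A^{2\gamma-1}\big(I-e^{-2(T-t)A}\big),\qquad w_N(t,x)=\theta_N(t,x)-\Lambda(t)x.
\]
The operators $\Lambda(t)$ are self-adjoint, commute with $\Pi_N$ and are uniformly bounded on every $V_r$.
Using $\Lambda'=2A\Lambda-\kappa A^{2\gamma}$ and $\mathcal G(\Lambda x)=\Lambda'x+\Lambda b$, we find
\begin{equation}\label{weq}
 \mathcal Gw_N=Aw_N-f(t,x,w_N),\qquad w_N(T,\cdot)=0,
\end{equation}
where
\[
 f(t,x,w)=\Pi_N\big[g(x)-\kappa A^{2\gamma}y_d(t)-B^*(x,w+\Lambda x)-\Lambda B(x)-\Lambda(w+\Lambda x)\big].
\]
Note that $A^{2\gamma}y_d$ is bounded in $V_\mu$, and that $|g(x)|_{r-5/4}\le P(|x|_1)|x|_r$ because $4\alpha\le5/4$.

\subsection{Regularity of the Adjoint State}

The following result places the feedback $w_N$ in the Cameron-Martin space $V_s$, uniformly in $N$.

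\begin{proposition}\label{gradient}
 For $r\in[1,\rho]$, $m\ge1$ and $(t_0,x)\in[0,T]\times H_N$, we have
 \[
  \E\sup_t|y(t)|_r^m+|\theta_N(t_0,x)|_r\le P(|x|_r),\qquad|w_N(t_0,x)|_s\le P(|x|_\rho).
 \]
\end{proposition}

\begin{proof}
 Write $w(t)=w_N(t,y(t))$ and $f(t)=f(t,y(t),w(t))$.
 By \eqref{weq} and It\^o's formula,
 \begin{equation}\label{mild}
  w(t)=\E\Big[\int_t^Te^{-(t'-t)A}f(t')\,dt'\,\Big|\,\mathcal F_t\Big].
 \end{equation}
 Indeed, the local martingale that appears has an integrable supremum by Lemma \ref{moments}.
 For a process $X$, let $[X]_{r,m}=\sup_t(\E|X(t)|_r^m)^{1/m}$.
 For fixed $N$, all $[w]_{r,m}$ are finite, again by Lemma \ref{moments}.
 From \eqref{mild}, \eqref{smoothing} and the inequalities of Jensen and Minkowski, we get
 \begin{equation}\label{regularity}
  [w]_{r+\beta,m}\le C[f]_{r,m},\qquad r\in\mathbb R,\quad0\le\beta<2.
 \end{equation}

 We start with a weak norm.
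 Since $w+\Lambda y=-u$, Lemma \ref{bilinear} (i) and (iii) give $|f|_{-2}\le P(|y|_1)(1+|u|)$.
 As $\int|u|^2dt\le2\Cost$, formula \eqref{mild} and Lemma \ref{moments} imply $[w]_{-2,m}\le P(|x|_1)$ for all $m$.

 Next, Lemma \ref{bilinear} (i) and the inequality $|w|_1\le|w|_{5/4}^{12/13}|w|_{-2}^{1/13}$ give, for every $\varepsilon>0$,
 \[
  |f|_{-1/2}\le P(|y|_1)+C(1+|y|_1)|w|_1\le P(|y|_1)+\varepsilon|w|_{5/4}+C_\varepsilon(1+|y|_1)^{13}|w|_{-2}.
 \]
 We insert this in \eqref{regularity} with $\beta=7/4$ and absorb the term with $\varepsilon$.
 It follows that $[w]_{5/4,m}\le P(|x|_1)$. Hence the statement
 \begin{equation}\label{induction}
  \E\sup_t|y(t)|_r^m+[w]_{r,m}\le P(|x|_r)\quad\text{for every }m\ge1
 \end{equation}
 is true for $r=1$.

 Suppose that it is true for some $r\in[1,\rho)$, and let $r\le r'\le\min\{r+1/4,\rho\}$.
 By Lemma \ref{bilinear} (i), $|f|_{r-3/2}\le P(|y|_r+|w|_r)$, so \eqref{regularity} bounds $[w]_{r',m}$.
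 Since $|u|_r\le|w|_r+C|y|_r$, estimate \eqref{bootstrap} and H\"older's inequality bound $\E\sup_t|y|_{r'}^m$ for $m>8$, and hence for all $m$.
 After finitely many steps, \eqref{induction} holds for any given $r\in[1,\rho]$.

 Finally, Lemma \ref{bilinear} (ii) gives $|f|_\mu\le P(|y|_\rho+|w|_\rho)$.
 Since $s-\mu<2$, we obtain $[w]_{s,m}\le P(|x|_\rho)$ from \eqref{regularity}.
 The bounds on $\theta_N$ and $w_N$ follow because $w(t_0)=w_N(t_0,x)$.
\end{proof}

\subsection{The Second Derivative of the Value Function}

So far no quantitative lower bound on the noise has been used. The boundedness of $\sigma^{-1}\colon V_s\to H$ enters now.

\begin{proposition}\label{hessian}
 For every $R>0$ there is $L_R$, independent of $N$, such that
 \[
  |D^2\Val_N(t,x)h|\le L_R|h|\qquad\text{for }t\in[0,T]\text{ and }x,h\in H_N\text{ with }|x|_\rho\le R.
 \]
\end{proposition}

\begin{proof}
 In this proof, constants may depend on $R$.
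 Let $G=Dw_N$, and let $\|G\|_s$ be its operator norm on $(H_N,|\cdot|_s)$. Set
 \[
  d(x)=\min\{1,R+1-|x|_\rho\},\qquad\nu=\frac1{2\delta},\qquad
  \Theta=\max_{t\in[0,T],\ |x|_\rho\le R+1}d(x)^\nu\|G(t,x)\|_s.
 \]
 By continuity, $\Theta<\infty$. We show that $\Theta\le C$.

 \emph{Step 1: localization.}
 Fix $(t_0,x)$ with $d=d(x)>0$, a vector $h\in H_N$ with $|h|_s=1$, and $\varepsilon\in(0,1]$. Let
 \[
  t_1=(t_0+\varepsilon)\wedge T,\qquad\tau=\inf\{t\ge t_0:|y(t)|_\rho\ge|x|_\rho+d/2\}\wedge t_1.
 \]
 Below, $w=w_N$, $G$, $Db$, $f$ and the derivatives of $f$ are evaluated along $y$.
 On $[t_0,\tau]$ we have $d(y(t))\ge d/2$, and therefore
 \[
  \|G\|_s\le\Theta':=(2/d)^\nu\Theta.
 \]
 On the same interval, Proposition \ref{gradient} and Lemma \ref{bilinear} (ii) give, for all $h'\in H_N$,
 \begin{equation}\label{local}
  |w|_s+|f|_\mu+|B(y)|_\mu+|u|_\mu\le C,\qquad
  |B'(y)h'|_\mu+|D_xf\,h'|_\mu+|D_wf\,h'|_\mu\le C|h'|_s.
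 \end{equation}
 The mild form of \eqref{galerkin} now yields $|y(t)|_\rho\le|x|_\rho+C\varepsilon^{3/8}+|Z(t)|_\rho$ for $t\le\tau$.
 Thus $d/2\le C\varepsilon^{3/8}+\sup_{t\le t_1}|Z(t)|_\rho$ on $\{\tau<t_1\}$.
 By Markov's inequality and Lemma \ref{convolution},
 \begin{equation}\label{exit}
  \mathbb P(\tau<t_1)\le C\varepsilon^\delta/d.
 \end{equation}

 \emph{Step 2: a representation of $G$.}
 Let $\zeta$ solve the linearized equation in which the unknown operator $G$ is left out:
 \[
  \zeta'=-A\zeta-\Pi_NB'(y)\zeta-\Lambda\zeta,\qquad\zeta(t_0)=h.
 \]
 By \eqref{gain} and \eqref{local}, $\sup_{t\le\tau}|\zeta|_s\le1+C\varepsilon^\delta\sup_{t\le\tau}|\zeta|_s$.
 Hence there is $\varepsilon_0\in(0,1]$, independent of $N$, $t_0$ and $x$, such that $|\zeta|_s\le2$ on $[t_0,\tau]$ whenever $\varepsilon\le\varepsilon_0$.
 For such $\varepsilon$, we define
 \[
  z(t)=\Big(1-\frac{t-t_0}\varepsilon\Big)\zeta(t),\qquad\eta=Gz-\frac\zeta\varepsilon.
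 \]
 Since $Db=-A-\Pi_NB'(y)-\Lambda-G$, we have on $[t_0,\tau]$
 \[
  z'=Db\,z+\eta,\qquad|z|_s\le2,\qquad|\eta|_s\le2\Theta'+2/\varepsilon.
 \]
 Differentiation of \eqref{weq} gives $\mathcal GG+G\,Db=AG-D_xf-D_wf\,G$.
 By It\^o's formula, the drift of the process $Gz$ is therefore
 \[
  (\mathcal GG)z+Gz'=AGz-D_xf\,z-D_wf\,Gz+G\eta.
 \]
 All processes are bounded up to time $\tau$. With $S(t)=e^{-(t-t_0)A}$, we obtain
 \begin{equation}\label{representation}
  G(t_0,x)h=\E\big[S(\tau)(Gz)(\tau)\big]+\E\int_{t_0}^\tau S\,(D_xf\,z+D_wf\,Gz)\,dt-\E\int_{t_0}^\tau SG\eta\,dt.
 \end{equation}

 \emph{Step 3: the three terms.}
 On $\{\tau=t_1\}$ we have $(Gz)(\tau)=0$, because $z(t_0+\varepsilon)=0$ and $G(T,\cdot)=0$.
 By \eqref{exit}, the $V_s$ norm of the first term in \eqref{representation} is at most $C\varepsilon^\delta\Theta'/d$.
 By \eqref{gain} and \eqref{local}, the norm of the second term is at most $C\varepsilon^\delta(1+\Theta')$.

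 The third term is quadratic in $G$, and we integrate by parts. Let
 \[
  M_1=\int_{t_0}^\tau SG\,\Pi_N\sigma\,dW,\qquad M_2=\int_{t_0}^\tau\langle\sigma^{-1}\eta,dW\rangle.
 \]
 Since $\eta\in H_N$, the It\^o isometry gives $\E\int_{t_0}^\tau SG\eta\,dt=\E[M_2M_1]$.
 On the other hand, \eqref{weq} and It\^o's formula show that
 \[
  M_1=S(\tau)w(\tau)-w(t_0)+\int_{t_0}^\tau Sf\,dt.
 \]
 By \eqref{gain} and \eqref{local}, we thus have $|M_1|_s\le C$ almost surely. Using \eqref{noise}, we conclude that
 \[
  \Big|\E\int_{t_0}^\tau SG\eta\,dt\Big|_s\le C\Big(\E\int_{t_0}^\tau|\eta|_s^2\,dt\Big)^{1/2}\le C\big(\varepsilon^{1/2}\Theta'+\varepsilon^{-1/2}\big).
 \]

 \emph{Step 4: absorption.}
 Taking the supremum over $h$, we have shown that
 \[
  \|G(t_0,x)\|_s\le C\varepsilon^{-1/2}+C\varepsilon^\delta d^{-1}(2/d)^\nu\Theta\qquad\text{for all }\varepsilon\le\varepsilon_0.
 \]
 Choose $\varepsilon=(cd)^{1/\delta}$ with $0<c\le\varepsilon_0^\delta$, multiply by $d^\nu$ and take the supremum over $(t_0,x)$.
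 This gives $\Theta\le Cc^{-\nu}+2^\nu Cc\,\Theta$. For small $c$, it follows that $\Theta\le C$.

 Hence $\|D^2\Val_N(t,x)\|_s=\|G(t,x)+\Lambda(t)\|_s\le C$ for $|x|_\rho\le R$.
 In particular, all eigenvalues of $D^2\Val_N(t,x)$ have modulus at most $C$.
 Since this operator is symmetric in $H$, its norm on $(H_N,|\cdot|)$ is at most $C$ as well, an argument that goes back to \cite{Lax}.
\end{proof}

\section{Design of the Optimal Control}\label{sec:design}

Fix $t_0\in[0,T)$ and $x\in V_\rho$.
Let $(y_N,u_N)$ be the optimal pair for \eqref{galerkin} starting from $(t_0,\Pi_Nx)$, and put $c_N=\Val_N(t_0,\Pi_Nx)$.
By Lemma \ref{moments} and Proposition \ref{gradient}, the sequence $(c_N)$ is bounded and
\begin{equation}\label{uniform}
 \sup_N\E\sup_t\big(|y_N(t)|_\rho+|u_N(t)|_\rho\big)^m<\infty\qquad\text{for all }m.
\end{equation}

\begin{proposition}\label{limit}
 There is an optimal pair $(\overline y,\overline u)$ for \eqref{nse} such that, for all $m\ge1$ and $r<\rho$,
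 \[
  y_N\to\overline y\ \text{ in }L^m(\Omega;C([t_0,T];V_r)),\qquad u_N\to\overline u\ \text{ in }L^m(\Omega\times(t_0,T);V_r).
 \]
 It has the adaptedness and the regularity stated in Theorem \ref{main} (i), and $c_N\to\Val(t_0,x)$.
\end{proposition}

\begin{proof}
 Since $\rho>5/4$, estimates \eqref{projection} and \eqref{uniform} show that
 \[
  \varepsilon_N=\sup_{N'>N}\|T_Nu_{N'}-u_{N'}\|_\U\to0.
 \]
 For $N'>N$, let $e_{N,N'}=T_Nu_{N'}+\theta_N(\cdot,\Pi_Ny_{N'})$. By \eqref{gap},
 \[
  c_N+\tfrac12\|e_{N,N'}\|_\U^2\le J_N(t_0,\Pi_Nx;T_Nu_{N'})\le c_{N'}+C\varepsilon_N.
 \]
 This implies first that $\limsup c_N\le\liminf c_{N'}$, so $c_N$ has a limit $c_\infty$.
 It then implies that $\sup_{N'>N}\|e_{N,N'}\|_\U\to0$.

 The processes $\Pi_Ny_{N'}$ and $y_N$ solve the same Galerkin system with the same initial value.
 On the event that $y_N$ and $y_{N'}$ are bounded by $R$ in $V_\rho$, Proposition \ref{hessian} gives
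 \[
  |T_Nu_{N'}-u_N|\le|e_{N,N'}|+L_R|\Pi_Ny_{N'}-y_N|.
 \]
 On this event, \eqref{difference} and Gronwall's lemma yield
 \[
  \sup_t|\Pi_Ny_{N'}-y_N|^2+\int_{t_0}^T|T_Nu_{N'}-u_N|^2dt\le C_R\int_{t_0}^T|e_{N,N'}|^2dt,
 \]
 and also $|y_{N'}-\Pi_Ny_{N'}|\le R\lambda_N^{-\rho/2}$.
 By \eqref{uniform}, the complement of the event has probability at most $C/R$.
 Hence $(y_N,u_N)$ is a Cauchy sequence in probability in $C([t_0,T];H)\times L^2(t_0,T;H)$.
 Interpolation with \eqref{uniform} gives the stated convergence, and Fatou's lemma transfers the bounds \eqref{uniform} to the limit.

 The limit is adapted to the augmented filtration of $W$, because every $y_N$ is.
 It satisfies the mild form of \eqref{nse}, and $\overline u-B(\overline y)\in L^\infty(t_0,T;V_\mu)$ almost surely.
 Thus $\overline y$ is continuous in $V_\rho$ and $\overline y-Z\in L^2(t_0,T;V_2)$.
 So $\overline u$ is admissible and $J(t_0,x;\overline u)=c_\infty$.
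 Finally, Lemma \ref{consistency} shows that $J(t_0,x;u)\ge c_\infty$ for every $u\in\U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
 \emph{Statement (ii).}
 Let $|x_1|_\rho,|x_2|_\rho\le R$. By Proposition \ref{hessian},
 \[
  |\Val_N(t,\Pi_Nx_2)-\Val_N(t,\Pi_Nx_1)-\langle\theta_N(t,\Pi_Nx_1),x_2-x_1\rangle|\le L_R|x_2-x_1|^2.
 \]
 The values converge by Proposition \ref{limit}.
 The sequence $\theta_N(t,\Pi_Nx_1)$ is bounded in $V_\rho$, hence precompact in $H$, and each of its limit points satisfies \eqref{taylor} for all $R$.
 There is at most one vector with this property. Therefore the limit
 \begin{equation}\label{theta}
  \theta(t,x_1)=\lim_{N\to\infty}\theta_N(t,\Pi_Nx_1)
 \end{equation}
 exists in $H$ and belongs to $V_\rho$.
 The map $\theta$ is Borel, does not depend on the stochastic basis and inherits \eqref{lipschitz} from Proposition \ref{hessian}.

 \emph{Statements (i) and (iii).}
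 For every $t$, Propositions \ref{hessian} and \ref{limit} together with \eqref{uniform} show that $\theta_N(t,y_N(t))-\theta_N(t,\Pi_N\overline y(t))\to0$ in probability.
 By \eqref{theta} and \eqref{uniform},
 \begin{equation}\label{pointwise}
  u_N(t)\to-\theta(t,\overline y(t))\quad\text{in }L^2(\Omega;H).
 \end{equation}
 Hence $\overline u=-\theta(\cdot,\overline y)$.
 If $(y,u)$ is any admissible pair with $y$ bounded in $V_\rho$ and $u=-\theta(\cdot,y)$, then \eqref{difference}, \eqref{lipschitz} and Gronwall's lemma, applied pathwise, give $(y,u)=(\overline y,\overline u)$.

 It remains to show that every optimal pair $(y,u)$ is of this form.
 Take $(\tilde y_j,\tilde u_j)$ from Lemma \ref{consistency}. By \eqref{gap},
 \[
  \limsup_{j\to\infty}\tfrac12\|\tilde u_j+\theta_{N_j}(\cdot,\tilde y_j)\|_\U^2\le J(t_0,x;u)-\lim_{j\to\infty}c_{N_j}=0.
 \]
 Along a subsequence, we therefore have
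 \begin{equation}\label{aelimit}
  u(t)=-\lim_{j\to\infty}\theta_{N_j}(t,\Pi_{N_j}y(t))\quad\text{in }H\text{ for almost all }(t,\omega).
 \end{equation}
 For fixed $r\in[1,\rho]$, Proposition \ref{gradient} then gives $|u(t)|_r\le P(|y(t)|_r)$ almost everywhere on the set where $y(t)\in V_r$.
 The paths of $y$ are bounded in $V_1$.
 Applying \eqref{bootstrap} finitely many times, we see that they are bounded in $V_\rho$.
 Now \eqref{theta} and \eqref{aelimit} give $u=-\theta(\cdot,y)$.

 \emph{Statement (iv).}
 Let $p_N=-u_N$ and $q_N=D^2\Val_N(\cdot,y_N)\Pi_N\sigma$.
 Then $dp_N=F_N\,dt+q_N\,dW$ and $p_N(T)=0$, where $F_N$ is the right-hand side of \eqref{adjointN} along $y_N$.
 By Proposition \ref{limit} and Lemma \ref{bilinear} (i), $F_N$ converges in $L^2(\Omega\times(t_0,T);V_{-1})$ to the drift in \eqref{adjoint} with $p=\theta(\cdot,\overline y)$.
 It\^o's formula for $|p_N|^2$ and localization give
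 \[
  \E\int_{t_0}^T\|q_N\|_{HS}^2\,dt\le\E\sup_t|p_N(t)|^2+2\,\E\int_{t_0}^T|p_N|_1|F_N|_{-1}\,dt,
 \]
 which is bounded in $N$.
 So a subsequence of $q_N$ has a weak limit $q$.
 The stochastic integral is weakly continuous, and by \eqref{pointwise} the pair $(p,q)$ satisfies \eqref{adjoint}.
 By \cite[Theorem 4.2.5]{LiuR}, the process $p$ has a version that is continuous in $H$ with $\E\sup_t|p|^2<\infty$, and It\^o's formula applies to $|p|^2$.

 Assume (A), and let $(\hat p,\hat q)$ be the difference of two solutions.
 We have $\langle B^*(\overline y,\hat p),\hat p\rangle=\langle B(\hat p,\overline y),\hat p\rangle$.
 With the constant of Lemma \ref{bilinear} (iv) for $r=2\alpha$, set
 \[
  \Gamma(t)=\exp\Big(C\int_{t_0}^t|\overline y|_{2\alpha}^{4/(4\alpha-1)}dt'\Big),\qquad X=\Gamma^2|\hat p|^2.
 \]
 The drift of $X$ is at least $\Gamma^2\|\hat q\|_{HS}^2$, and $d\langle X\rangle\le4X\Gamma^2\|\hat q\|_{HS}^2\,dt$.
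 Hence $(1+X)^{1/2}$ is a local submartingale.
 By Lemma \ref{moments} and Fatou's lemma, $\E e^{c_0\Cost}<\infty$ for the pair $(\overline y,\overline u)$.
 Since $4/(4\alpha-1)<k$, it follows that $\Gamma(T)\in L^2(\Omega)$, so $(1+X)^{1/2}$ has an integrable supremum.
 As $X(T)=0$, we obtain $X=0$. Thus $\hat p=0$, and then $\hat q=0$.
\end{proof}

\section{The Problem without Noise}

We finally show that the uniqueness in Theorem \ref{main} is caused by the noise.
As in \cite{CH}, the argument rests on the principle that unique solvability for all targets forces convexity.
A reduction to finite dimensions makes the target smooth.

\begin{theorem}\label{nonunique}
 Let $\mathcal D=\mathbb T^n$, $\sigma=0$, $t_0=0$ and $x=0$, and consider deterministic controls.
 Given $T$, $\kappa$, $\gamma$ and $\alpha$, there is $R_0>0$ with the following property.
 Suppose that either $n=2$ and $\psi=0$, or (A) holds and $\psi=0$ on $[0,R_0]$.
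 Then there is a target $y_d$, polynomial in time with values in some $H_N$, for which at least two optimal controls exist.
\end{theorem}

\begin{proof}
 Let $\mathcal H=L^2(0,T;H)$ and $\mathcal Y=\{y\in L^2(0,T;V_2)\cap H^1(0,T;H):y(0)=0\}$. Define
 \[
  \Phi(y)=\int_0^T\Big[\frac12|y'+Ay+B(y)|^2+\frac\kappa2|A^\gamma y|^2+\psi(|A^\alpha y|^2)\Big]dt
 \]
 on $\mathcal Y$, and $\Phi=+\infty$ on $\mathcal H\setminus\mathcal Y$.
 The optimal states are the minimizers of $\Phi-\langle\varphi,\cdot\rangle_{\mathcal H}$, where $\varphi=\kappa A^{2\gamma}y_d$.
 By the proof of Lemma \ref{coercive}, the sublevel sets of $\Phi$ are bounded in $\mathcal Y$.
 This space embeds compactly into $L^4(0,T;V_{5/4})$, by the Aubin-Lions lemma and interpolation.
 In view of Lemma \ref{bilinear} (ii), the sublevel sets are therefore compact in $\mathcal H$.
 Moreover, $\Phi(y)\ge c\|y\|_{\mathcal H}^2$, so minimizers exist for every $\varphi$.

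 Let $\mathcal H_j$ be the space of $H_j$-valued polynomials of degree at most $j$, with orthogonal projection $\pi_j$.
 Suppose that the minimizer is unique for every $\varphi\in\bigcup_j\mathcal H_j$.
 For $a\in\mathcal H_j$, put
 \[
  \Phi_j(a)=\min\{\Phi(y):\pi_jy=a\}.
 \]
 This function is finite because $\mathcal Y$ is dense in $\mathcal H$. It is lower semicontinuous and superlinear.
 For each $\varphi\in\mathcal H_j$, the function $\Phi_j-\langle\varphi,\cdot\rangle_{\mathcal H}$ has exactly one minimizer.
 By \cite[Corollary 3.47]{RW}, the convex envelope of $\Phi_j$ at $a$ equals $\sum_i\beta_i\Phi_j(a_i)$ for some convex combination $a=\sum_i\beta_ia_i$ with $\beta_i>0$.
 If $\varphi$ is a subgradient of the envelope at $a$, then every $a_i$ minimizes $\Phi_j-\langle\varphi,\cdot\rangle_{\mathcal H}$.
 Hence all $a_i$ equal $a$, and $\Phi_j$ is convex.
 We have $\Phi_j(\pi_jy)\le\Phi(y)$, and the compactness of the sublevel sets gives $\Phi_j(\pi_jy)\to\Phi(y)$.
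 So $\Phi$ is convex.

 Let $\xi_1,\xi_2$ be the first two coordinates on the torus.
 Put $h_1=(\sin\xi_2,0)$ and $h_2=(0,\sin2\xi_1)$, with a zero third component if $n=3$.
 Then $B(h_1)=B(h_2)=0$, whereas $B(h_1+h_2)$ has the nonzero vorticity $-3\sin2\xi_1\sin\xi_2$.
 Let $y_i(t)=\lambda th_i$, and let $\Phi^0$ denote $\Phi$ without the penalty.
 As $\lambda\to\infty$, we have $\Phi^0(y_i)=O(\lambda^2)$ and $\Phi^0((y_1+y_2)/2)\ge c\lambda^4$.
 Fix $\lambda$ such that $\Phi^0((y_1+y_2)/2)>\max_i\Phi^0(y_i)$, and set $R_0=\lambda^2T^2\max_i|A^\alpha h_i|^2$.
 Then $\Phi(y_i)=\Phi^0(y_i)$, and the convexity of $\Phi$ is violated.
 Thus some $\varphi\in\bigcup_j\mathcal H_j$ has two minimizers, and their controls are different.
\end{proof}

For the same target and the same initial state, Theorem \ref{main} gives a unique optimal control as soon as $\sigma=\varepsilon A^{-s/2}$, for any $\varepsilon>0$ and any $s>2$.

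\section{Conclusion}

For fully distributed $L^2$ controls and sufficiently regular data, an additive noise satisfying \eqref{exponents} and \eqref{noise} makes the penalized tracking and enstrophy problems uniquely solvable in two and three dimensions.
On the two-dimensional torus with $s>2$, no penalty is needed.
The optimal control is a locally Lipschitz feedback, it satisfies the maximum principle without a stopping time, and it is the strong limit of the optimal controls of the Galerkin systems.

The sufficient optimality condition obtained here is the feedback relation in Theorem \ref{main} (iii).
We have not shown that every solution of the coupled system \eqref{nse}, \eqref{adjoint} with $u=-p$ is optimal.
Multiplicative noise, control constraints and controls acting on a subdomain or on the boundary also remain to be treated.

\end{document}
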